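\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\Cov}{\mathrm{Cov}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Optimal rates of random-walk samplers without detailed balance for high-dimensional normal scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random-walk sampler adds an independent increment to the current state and accepts the result by any rule that preserves the target. For scale mixtures of the $d$-dimensional normal distribution, we find the optimal rate of weak consistency of stationary samplers, over all increment distributions and all rules whose entropy production per step is at most $\sigma$. If the mixing distribution has a continuous positive density on $(0,\infty)$, as for Student targets, this rate is $d+d^2/(1+d\sqrt\sigma)$. Thus the Metropolis rate $d^2$ cannot be improved while $\sigma=O(d^{-2})$, whereas a non-reversible rule tailored to the target lowers it to $d$. For an arbitrary fixed mixing distribution on $(0,\infty)$, we characterise the attainable rates through a resistance and a bottleneck of the radial law. Normal increments attain all of them.
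\end{abstract}

\section{Introduction}
The simplest Markov chain Monte Carlo (MCMC) methods are assembled from two parts. At the state $x\in\mathbb{R}^d$ one draws a candidate
\begin{align*}
x^*=x+w,\qquad w\sim\Gamma^d,
\end{align*}
and one moves to it with some probability $a^d(x,x^*)$. We call the resulting chain a \emph{random-walk sampler} if it preserves the target $P^d(\dif x)=p^d(x)\dif x$. The random-walk Metropolis (RWM) algorithm is the case where $\Gamma^d$ is symmetric and $a^d(x,x^*)=\min\{1,p^d(x^*)/p^d(x)\}$.

Kamatani \cite{K14} asked how much can be gained from the choice of $\Gamma^d$ when $P^d$ is a scale mixture of normal distributions. With normal increments, RWM needs order $d$ iterations for a normal target \cite{RGG} and order $d^2$ iterations for a regular heavy-tailed mixture \cite{K20}. According to \cite{K14}, no symmetric increment distribution reduces these numbers to $o(d)$, or to $d^{2-\delta}$ with $\delta>0$, respectively. The rate $d$ has been reached for heavy tails by abandoning random-walk proposals \cite{K18}.

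Here we optimise both parts. The Metropolis rule is the best reversible rule \cite{Pes,Tie}, but invariance does not require reversibility \cite{Bie}. We measure the departure from detailed balance of a stationary chain by its entropy production
\begin{align}\label{eq:ep}
\EP=\mathrm{KL}\bigl(\mathcal{L}(X_0,X_1)\,\big\|\,\mathcal{L}(X_1,X_0)\bigr)\in[0,\infty],
\end{align}
which is zero exactly for reversible chains. Rates are understood in the sense of weak consistency, as in \cite{K14}; see Definition \ref{def:cons}.

\begin{theorem}\label{thm:intro}
Let $P^d=\int N_d(0,yI_d)Q(\dif y)$, where $Q$ has a continuous positive density on $(0,\infty)$, and start all chains from $P^d$. Given $\sigma(d)\in[0,\infty]$, put
\begin{align*}
\alpha_*(d)=d+\frac{d^2}{1+d\sqrt{\sigma(d)}}.
\end{align*}
\begin{enumerate}
\item[(i)] If random-walk samplers with $\EP\le\sigma(d)$ are weakly consistent with the rate $\alpha(d)$, then $\liminf_{d\to\infty}\alpha(d)/\alpha_*(d)>0$. The increment distributions are arbitrary and need not be symmetric.
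\item[(ii)] For $\Gamma^d=N_d(0,I_d/d)$ there are acceptance probabilities, functions of $\|x\|$ and $\|x^*\|$ alone, which preserve $P^d$, have $\EP\le\sigma(d)$, and give weak consistency with the rate $\alpha_*(d)$.
\end{enumerate}
\end{theorem}

\noindent
So the lower bound of \cite{K14} holds with the exact exponent $2$, and it extends to all rules with $\EP=O(d^{-2})$. It extends no further: every budget with $d^2\sigma(d)\to\infty$ buys a better rate, and a constant budget buys a full factor $d$. No auxiliary variable and no change of proposal is needed for this.

Theorem \ref{thm:intro} is a special case of Theorems \ref{thm:lower} and \ref{thm:upper}. These give a necessary and sufficient condition for a rate to be attainable, for every $Q$ on $(0,\infty)$, including discrete and singular ones. The value of irreversibility depends on $Q$. For example, it gains only a constant factor if $Q$ consists of two atoms. The optimality of normal increments holds for every $Q$ and every budget. The rules that we construct use the radial law of the target. Their purpose is to show that the lower bound is exact, and we do not offer them as general-purpose algorithms.

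Several ideas come from earlier work. Caracciolo, Pelissetto and Sokal \cite{CPS} showed that Metropolis chains are limited by the diffusive motion of the log density, which already accounts for the exponent $2$ in the reversible case. Chen, Lov\'asz and Pak \cite{CLP} showed that conductance limits the gain from non-reversible lifting. Bounds on speed and on correlation times in terms of entropy production are known in stochastic thermodynamics \cite{SFS,DGS}. Our lower bound combines an estimate of that type with the forward--backward martingale decomposition \cite{LZ} and a geometric inequality from \cite{K14}. Our construction hides a two-lane chain, like that of Diaconis, Holmes and Neal \cite{DHN}, in the fine position of the radius. Guiding a chain along a statistic by an auxiliary direction is the idea of \cite{TCV,KS}, and Neal \cite{Neal} observed modest gains for RWM from a non-reversible update of the acceptance variable. To our knowledge, neither the rate $d$ for random-walk proposals on heavy-tailed mixtures nor the exact dependence on $\sigma$ and $Q$ was known.

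We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathcal{L}(X)$ for the law of $X$, $\mathrm{KL}$ for relative entropy, and $x^\pm=\max\{\pm x,0\}$. The relation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. Constants never depend on $d$, and $d\ge3$ throughout. The superscript $d$ is omitted from random variables.

\section{Preliminary}
\subsection{The target distribution and its shells}
Fix any probability measure $Q$ on $(0,\infty)$. Let $P^d$ be the law of $X$, where $X|Y\sim N_d(0,YI_d)$ and $Y\sim Q$. Put
\begin{align*}
Z(x)=\|x\|^2/d,\qquad T(x)=d\log Z(x).
\end{align*}
Then $Z(X)$ converges in law to $Q$. Given $Y$, it has a gamma distribution. Hence, with $z=e^{t/d}$, $\psi(u)=ue^{-u}$ and $\Lambda(u)=u-1-\log u$, the density of $T(X)$ is
\begin{align}\label{eq:rho}
\rho_d(t)=\frac{(d/2)^{d/2}}{d\,\Gamma(d/2)}\int\psi(z/y)^{d/2}Q(\dif y)
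\asymp d^{-1/2}\int e^{-d\Lambda(z/y)/2}Q(\dif y).
\end{align}
The second relation is Stirling's formula and is uniform in $t$.

\begin{lemma}\label{lem:rho}
For each $A>0$ there is $\mu\in(0,1)$ such that, for all $d$ and $|t|\le Ad$,
\begin{align*}
\rho_d(t)\ge\mu^{d/2}/d,\qquad \log\mu\le(\log\rho_d)'(t)\le\frac12-\frac\mu8.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mu$ be the minimum of $\int\psi(z/y)Q(\dif y)$ over $|\log z|\le A$. Jensen's inequality gives $\int\psi(z/y)^{d/2}Q(\dif y)\ge\mu^{d/2}$, and the first claim follows since $\Gamma(d/2)\le(d/2)^{d/2}$.

Let $\tilde\E$ be the expectation when $Y$ has the law proportional to $\psi(z/y)^{d/2}Q(\dif y)$. Then $(\log\rho_d)'(t)=(1-\tilde\E[z/Y])/2$. As $\psi(u)\le u$, the event $\{z/Y<\mu/2\}$ has probability at most $2^{-d/2}$ under this law, so $\tilde\E[z/Y]\ge\mu/4$. As $\psi(u)e^{u/2}\le1$, we have $\tilde\E[e^{dz/(4Y)}]\le\mu^{-d/2}$, so $\tilde\E[z/Y]\le-2\log\mu$ by Jensen's inequality.
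\end{proof}

For $j\in\mathbb{Z}$, \emph{shell} $j$ is the set $\{j\le T<j+1\}$, and $\pi_j>0$ is its mass under $P^d$. For $0<\epsilon<1/2$ define the window, the resistance and the bottleneck by
\begin{align*}
\mathcal{I}_\epsilon=\Bigl\{j:\ \epsilon\le\sum_{i\le j}\pi_i\le1-\epsilon\Bigr\},\qquad
R_\epsilon=\sum_{j\in\mathcal{I}_\epsilon}\frac1{\pi_j},\qquad
B_\epsilon=\max_{j\in\mathcal{I}_\epsilon}\frac1{\pi_j}.
\end{align*}
All three depend on $d$, and $R_\epsilon=B_\epsilon=0$ if the window is empty. Since $\sum_j\pi_j=1$,
\begin{align}\label{eq:RB}
|\mathcal{I}_\epsilon|\le B_\epsilon\le R_\epsilon,\qquad |\mathcal{I}_\epsilon|^2\le R_\epsilon\le B_\epsilon^2.
\end{align}

\begin{lemma}\label{lem:window}
\begin{enumerate}
\item[(i)] For each $\epsilon$ there is $A$ with $\mathcal{I}_\epsilon\subset[-Ad,Ad]$ for all $d$. For large $d$ the window is a non-empty interval, and the total masses below it and above it both lie in $[\epsilon/2,2\epsilon]$.
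\item[(ii)] If $Q$ is not a point mass, there are $0<y_1<y_2$ with the following property. For each sufficiently small $\epsilon$ and all large $d$, we have $Z<y_1$ below the window and $Z>y_2$ above it. In particular $|\mathcal{I}_\epsilon|\ge d\log(y_2/y_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $T(X)/d$ are tight, and $\max_j\pi_j=O(d^{-1/2})$ by (\ref{eq:rho}). This gives (i). For (ii), choose $y_1<y_2$ so that $Q((0,y_1))$ and $Q((y_2,\infty))$ are positive. If both exceed $2\epsilon$, then so do $P^d(Z<y_1)$ and $P^d(Z>y_2)$ for large $d$. Now use (i).
\end{proof}

\subsection{Random-walk samplers and consistency}
Let $\Gamma^d$ be a probability measure on $\mathbb{R}^d$ and let $a^d:\mathbb{R}^d\times\mathbb{R}^d\to[0,1]$ be measurable. Draw $X_0\sim P^d$ and, independently of the past, $W_m\sim\Gamma^d$. Set
\begin{align*}
X_m=\begin{cases}X_{m-1}+W_m&\text{with probability }a^d(X_{m-1},X_{m-1}+W_m),\\ X_{m-1}&\text{otherwise.}\end{cases}
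\end{align*}
This is a random-walk sampler if $X_1\sim P^d$. The chain is then stationary. We use the criterion of \cite{K14}, and take $\alpha(d)\ge1$ without loss of generality.

\begin{definition}[Consistency]\label{def:cons}
A sequence of samplers is weakly consistent with the rate $\alpha(d)$ if
\begin{align*}
\frac1M\sum_{m=0}^{M-1}f\bigl((X_{m,i})_{i\in E^d}\bigr)-\E f\bigl((X_{0,i})_{i\in E^d}\bigr)\overset{p}{\to}0\qquad(d\to\infty)
\end{align*}
whenever $M=M(d)$ satisfies $M/\alpha(d)\to\infty$, the sets $E^d\subset\{1,\ldots,d\}$ have a fixed size $k$, and $f:\mathbb{R}^k\to\mathbb{R}$ is bounded and continuous.
\end{definition}

\section{Main results}
Fix $Q$ and a budget $\sigma=\sigma(d)\in[0,\infty]$. Define
\begin{align}\label{eq:tau}
\tau_\epsilon(d)=d+B_\epsilon+\frac{R_\epsilon}{1+\sqrt{\sigma R_\epsilon}},
\end{align}
where the last term is $0$ if $\sigma=\infty$. This quantity is non-increasing in $\epsilon$. We will show that the rate $\alpha(d)$ is attainable within the budget if and only if
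\begin{align}\label{eq:cond}
\tau_\epsilon(d)=O(\alpha(d))\quad\text{for every }\epsilon\in(0,1/2).
\end{align}
The formula can be read as follows. Diffusion crosses the window in time $R_\epsilon$, and a circulating current of size $J$ crosses it in time $1/J$. The current must fit through each shell, which limits $J$ to order $1/B_\epsilon$, and it produces entropy of order $J^2R_\epsilon$. The term $d$ is the time needed to change the direction of $x$.

\subsection{Lower bound for all increments and all acceptance rules}
For a probability vector $\lambda=(\lambda_j)_{j\in\mathcal{I}_\epsilon}$, put
\begin{align*}
f_\lambda(x)=\sum_{j\in\mathcal{I}_\epsilon}\lambda_j\min\{1,(T(x)-j)^+\}.
\end{align*}
This is a non-decreasing function of $\|x\|$, equal to $0$ below the window and to $1$ above it.

\begin{proposition}\label{prop:frozen}
Fix $\epsilon$ and write $\tau'=\tau_\epsilon(d)-d$. There is $C$ such that, for each large $d$, one can choose $\lambda$ so that every random-walk sampler with $\EP\le\sigma$ satisfies
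\begin{align*}
\E|f_\lambda(X_n)-f_\lambda(X_0)|\le C\bigl(\sqrt{n/\tau'}+n/\tau'\bigr)\qquad(n\ge1).
\end{align*}
\end{proposition}

\begin{proof}
Let $T_m=T(X_m)$ and $\Delta=f_\lambda(X_1)-f_\lambda(X_0)$, and set $\lambda_j=0$ outside the window. Lemma \ref{lem:descent} provides $\xi\ge0$ with $T_1\ge T_0-\xi$. Therefore
\begin{align*}
\Delta^-\le\int_{T_0-\xi}^{T_0}\lambda_{\lfloor t\rfloor}\dif t,\qquad
(\Delta^-)^2\le\xi\int_{T_0-\xi}^{T_0}\lambda_{\lfloor t\rfloor}^2\dif t.
\end{align*}
By Fubini's theorem, Lemma \ref{lem:window}(i) and (\ref{eq:descent}),
\begin{align*}
\E[\Delta^-]\le C\sum_j\lambda_j\pi_j,\qquad \E[(\Delta^-)^2]\le C\sum_j\lambda_j^2\pi_j.
\end{align*}
We now apply Lemma \ref{lem:speed}. If $B_\epsilon\ge\tau'/2$, concentrate $\lambda$ on the lightest shell of the window. Then (\ref{eq:speed1}) gives the bound $2Cn/B_\epsilon$.

Otherwise $\sigma<\infty$ and $\min\{R_\epsilon,\sqrt{R_\epsilon/\sigma}\}\ge\tau'/2$. Take $\lambda_j=1/(R_\epsilon\pi_j)$, so that $\E[(\Delta^-)^2]\le C/R_\epsilon$. Then (\ref{eq:speed2}) gives a constant times $\sqrt{n/R_\epsilon}+n\sqrt{\sigma/R_\epsilon}$.
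\end{proof}

\begin{theorem}\label{thm:lower}
Let $Q$ be any probability measure on $(0,\infty)$. If random-walk samplers with $\EP\le\sigma(d)$ are weakly consistent with the rate $\alpha(d)$, then (\ref{eq:cond}) holds.
\end{theorem}

\begin{proof}
Suppose that (\ref{eq:cond}) fails for some $\epsilon$. By monotonicity we may take $\epsilon$ as small as we like. Choose $M$ with $M/\alpha(d)\to\infty$ such that $M=o(\tau_\epsilon(d))$ along a subsequence, and work along that subsequence. Weak consistency, applied to the worst coordinate for each $d$, gives
\begin{align}\label{eq:cos}
\max_{k\le d}\E\Bigl|\frac1M\sum_{m=0}^{M-1}\cos X_{m,k}-\E\cos X_{0,k}\Bigr|\to0.
\end{align}
\begin{enumerate}
\item[(a)] Suppose that $Q$ is not a point mass. Then $d=O(B_\epsilon)$ by (\ref{eq:RB}) and Lemma \ref{lem:window}(ii), so $M=o(\tau')$. The function $f=f_\lambda$ of Proposition \ref{prop:frozen} thus satisfies $\max_{m\le M}\E|f(X_m)-f(X_0)|\to0$. Put $g(x)=d^{-1}\sum_k\cos x_k$. By stationarity and (\ref{eq:cos}),
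\begin{align*}
\Cov(f(X_0),g(X_0))=\Cov\Bigl(f(X_0),\frac1M\sum_{m=0}^{M-1}g(X_m)\Bigr)+o(1)\to0.
\end{align*}
The law of large numbers given $Y$ shows that $g(X_0)-e^{-Z(X_0)/2}\to0$ in $L^1$. But $f$ increases and $e^{-Z/2}$ decreases with the norm. Writing the covariance with two independent copies of $X_0$, and using Lemma \ref{lem:window}, we get
\begin{align*}
\Cov\bigl(f(X_0),e^{-Z(X_0)/2}\bigr)\le-\frac{\epsilon^2}4\bigl(e^{-y_1/2}-e^{-y_2/2}\bigr).
\end{align*}
This is a contradiction.

\item[(b)] Suppose that $Q=\delta_y$. By the central limit theorem the window lies within $O(\sqrt d)$ of $d\log y$. There $\pi_j\asymp d^{-1/2}$ by (\ref{eq:rho}). Hence $R_\epsilon=O(d)$ and $M=o(d)$.

Let $D=\E\|X_1-X_0\|^2<\infty$. The step $X_m-X_{m-1}$ is a multiple of $W_m$, which is independent of $X_0$. So $|\E\langle X_0,X_m-X_{m-1}\rangle|\le\sqrt{yD}$ by the Cauchy--Schwarz inequality, and by stationarity
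\begin{align*}
\E\|X_n-X_0\|^2=-2\E\langle X_0,X_n-X_0\rangle\le2n\sqrt{yD}.
\end{align*}
The case $n=1$ gives $D\le4y$. Thus some coordinate $k$ satisfies $M^{-1}\sum_{m<M}\E(X_{m,k}-X_{0,k})^2\le4yM/d\to0$. Its average in (\ref{eq:cos}) is $\cos X_{0,k}+o_\PP(1)$, with $X_{0,k}\sim N(0,y)$. This contradicts (\ref{eq:cos}).\qedhere
\end{enumerate}
\end{proof}

The form of the sampler was used only through the fact that $X_m-X_{m-1}$ is a scalar multiple of a vector independent of the past. So Theorem \ref{thm:lower} also allows state-dependent signed step lengths. It allows auxiliary variables too, provided that the enlarged chain is stationary and Markov and $\EP$ is its entropy production.

\subsection{Optimality of normal increments}
Assume (\ref{eq:cond}) and let $\Gamma^d=N_d(0,I_d/d)$. By (\ref{eq:RB}), replacing $\sigma$ by $\min\{\sigma,1\}$ at most doubles $\tau_\epsilon$, so we assume $\sigma\le1$. Write $\alpha=\alpha(d)$. For $n\ge2$ let $\mathcal{I}^n,R^n,B^n$ be the quantities that belong to $\epsilon=2^{-n}$. An inequality $R\le C\alpha(1+\sqrt{\sigma R})$ implies $R\le2C\alpha+C^2\sigma\alpha^2$. Hence there are $C_n\ge1$ such that, for all $d$,
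\begin{align}\label{eq:Cn}
B^n\le C_n\alpha,\qquad R^n\le C_n(\alpha+\sigma\alpha^2).
\end{align}

Cut shell $j$ along a sphere into an inner cell $(j,-1)$ and an outer cell $(j,+1)$, each of mass $\pi_j/2$. We will prescribe a flux $F(s,s')\ge0$ between distinct cells. Let $k_d(t,\cdot)$ be the density of $T(x+W_1)$ when $T(x)=t$. For $x$ in the cell $s=(j,v)$ and $x'$ in a different cell $s'=(j',v')$, with $t=T(x)$ and $t'=T(x')$, define
\begin{align}\label{eq:rule}
a^d(x,x')=\frac{4F(s,s')\,\rho_d(t')}{\pi_j\,\pi_{j'}\,k_d(t,t')}.
\end{align}
All other proposals are rejected. By Lemmas \ref{lem:rho}, \ref{lem:window}(i) and \ref{lem:proposal}, there are constants $1\ge\delta_2\ge\delta_3\ge\cdots>0$ such that, for all $d$,
\begin{align}\label{eq:cap}
a^d(x,x')\le\frac{F(s,s')}{\delta_n\pi_i}\qquad\text{if }i\in\mathcal{I}^n\text{ and }j,j'\in\{i,i+1\}.
\end{align}
Put $\gamma_n=2^{-n}\delta_n$ and $\eta_n=\gamma_n/(8C_n)$. Define conductances and currents by
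\begin{align*}
c_j=\pi_j\sum_{n:\,j\in\mathcal{I}^n}\gamma_n,\qquad
J_j=\frac{1_{\{\sigma\alpha\ge1\}}}{\alpha}\sum_{n:\,j\in\mathcal{I}^n}\eta_n,
\end{align*}
and set $r_j^v=2|J_j-J_{j-1}|-v(J_j-J_{j-1})$. The fluxes are
\begin{align}\label{eq:flux}
\begin{split}
F((j,v),(j+1,v))&=c_j+vJ_j,\\
F((j+1,v),(j,v))&=c_j-vJ_j,\\
F((j,v),(j,-v))&=r_j^v,
\end{split}
\end{align}
and zero for other pairs. So outer cells carry a current outwards, and inner cells carry it back. Every $j$ lies in some window, hence $c_j>0$. By (\ref{eq:Cn}) we have $1/\alpha\le C_n\pi_j$ on $\mathcal{I}^n$. Also each window is an interval and $\sum_n\gamma_n\le1/2$. Therefore
\begin{align}\label{eq:J}
0\le J_j\le\frac{c_j}2,\qquad\sum_j|J_j-J_{j-1}|\le\frac1{8\alpha}.
\end{align}

\begin{proposition}\label{prop:valid}
Formulas (\ref{eq:rule}) and (\ref{eq:flux}) define a random-walk sampler with $\EP\le\sigma$. The cell $S_m$ containing $X_m$ is a stationary Markov chain with $K(s,s')=2F(s,s')/\pi_j$ for $s=(j,v)\ne s'$. Its time reversal $K^*$ is obtained from $K$ by exchanging $v$ and $-v$.
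\end{proposition}

\begin{proof}
\begin{enumerate}
\item[(a)] We check that $a^d\le1$. By (\ref{eq:J}), each non-zero flux joins two cells in the union of shells $i$ and $i+1$, for some $i$ such that the flux is at most $3c_i/2$. If $n$ is the least index with $i\in\mathcal{I}^n$, then $c_i\le\delta_n\pi_i/2$. Now use (\ref{eq:cap}).

\item[(b)] From any point of $s$, the accepted moves into $s'$ have the radial density $k_d(t,t')a^d=K(s,s')\cdot2\rho_d(t')/\pi_{j'}$. So $s'$ is entered with probability $K(s,s')$, and on entry $T$ has its conditional law given $s'$ under $P^d$. In particular $(S_m)$ is Markov. The net flux out of $(j,v)$ is
\begin{align*}
2v(J_j-J_{j-1})+r_j^v-r_j^{-v}=0.
\end{align*}
Hence $K$ preserves the cell masses, and the sampler preserves the law of $T$. It commutes with orthogonal maps, so it preserves $P^d$. The form of $K^*$ is read from (\ref{eq:flux}).

\item[(c)] The image of Lebesgue measure under $T$ is proportional to $e^{t/2}\dif t$. Hence $p^d(x)\propto e^{-t/2}\rho_d(t)$. Also $e^{t/2}k_d(t,t')$ is symmetric, because the proposal is reversible for Lebesgue measure. Off the diagonal, the density of $(X_0,X_1)$ is therefore $F(s,s')$ times a symmetric function of $(x,x')$. The diagonal contributes nothing to (\ref{eq:ep}). Using $J_j\le c_j/2$, we get
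\begin{align*}
\EP&=\sum_j4J_j\log\frac{c_j+J_j}{c_j-J_j}+2\log3\sum_j|J_j-J_{j-1}|\\
&\le16\sum_j\frac{J_j^2}{c_j}+3\sum_j|J_j-J_{j-1}|.
\end{align*}
This is zero if $\sigma\alpha<1$. If $\sigma\alpha\ge1$, the last term is at most $3\sigma/8$ by (\ref{eq:J}). In that case the Cauchy--Schwarz inequality and (\ref{eq:Cn}) give
\begin{align*}
\sum_j\frac{J_j^2}{c_j}\le\frac1{\alpha^2}\sum_n\frac{\eta_n^2}{\gamma_n}R^n\le2\sigma\sum_n\frac{\gamma_n}{64C_n}\le\frac\sigma{64}.
\end{align*}
Thus $\EP\le\sigma$.\qedhere
\end{enumerate}
\end{proof}

The next two propositions treat the radius and the direction of this sampler.

\begin{proposition}\label{prop:radial}
Let $h:\mathbb{Z}\to[-1,1]$, possibly depending on $d$, and let $M/\alpha\to\infty$. Then
\begin{align*}
\E\Bigl|\frac1M\sum_{m=0}^{M-1}h(\lfloor T(X_m)\rfloor)-\sum_j\pi_jh(j)\Bigr|\to0.
\end{align*}
\end{proposition}

\begin{proof}
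Fix $n$ and take $d$ large, so that the mass outside $\mathcal{I}^n$ is at most $4\cdot2^{-n}$. Let $\bar h$ be the $\pi$-weighted mean of $h$ on $\mathcal{I}^n$, and put $h^0=(h-\bar h)1_{\mathcal{I}^n}$. The $L^1(\pi)$ distance between $h^0$ and $h-\sum_j\pi_jh(j)$ is at most $16\cdot2^{-n}$. By stationarity, and since $n$ is arbitrary, it is enough to show that the time average of $h^0$ tends to zero.
\begin{enumerate}
\item[(a)] Put $H_j=\frac12\sum_{i\le j}\pi_ih^0(i)$. Then $|H_j|\le1$, and $H_j=0$ outside $\mathcal{I}^n$. Define $u_j=0$ for $j\le\min\mathcal{I}^n$, and continue by
\begin{align}\label{eq:u}
(c_j+J_j)u_{j+1}=(c_j-J_j)u_j+H_j.
\end{align}
If $\sigma\alpha\ge1$, then $u_{j+1}$ is a convex combination of $u_j$ and $H_j/(2J_j)$, so $\|u\|_\infty\le\alpha/(2\eta_n)$. If $\sigma\alpha<1$, then $J=0$ and $\|u\|_\infty\le R^n/\gamma_n\le2C_n\alpha/\gamma_n$. In both cases $\|u\|_\infty=O(\alpha)$.

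\item[(b)] Let $\varphi(j,v)=u_j1_{\{v=1\}}$ and $\varphi^*(j,v)=\varphi(j,-v)$. Write $r_j$ for $r_j^v$ with $v=-1$. From (\ref{eq:flux}) and (\ref{eq:u}),
\begin{align}\label{eq:poisson}
\begin{split}
\tfrac{\pi_j}2(K-I)\varphi(j,+1)&=H_j-H_{j-1}-r_ju_j,\\
\tfrac{\pi_j}2(K-I)\varphi(j,-1)&=r_ju_j.
\end{split}
\end{align}
Since $(K^*-I)\varphi^*(j,v)=(K-I)\varphi(j,-v)$, adding the two lines gives
\begin{align*}
h^0=(K-I)\varphi+(K^*-I)\varphi^*.
\end{align*}

\item[(c)] By stationarity, (\ref{eq:poisson}) and (\ref{eq:J}),
\begin{align*}
\E(\varphi(S_1)-\varphi(S_0))^2&=-2\E[\varphi(S_0)\,(K-I)\varphi(S_0)]\\
&=-\sum_j\pi_ju_jh^0(j)+2\sum_jr_ju_j^2=O(\alpha).
\end{align*}
The sum $\sum_{m<M}(K-I)\varphi(S_m)$ equals $\varphi(S_M)-\varphi(S_0)$ minus a martingale, whose increments thus have variance $O(\alpha)$. Its $L^2$ norm is $O(\alpha+\sqrt{M\alpha})$. The sum $\sum_{m<M}(K^*-I)\varphi^*(S_m)$ has the same law, as one sees by reversing time and exchanging $v$ and $-v$. Divide by $M$ to finish.\qedhere
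\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:angle}
Let $\theta_m=X_m/\|X_m\|$. If $N/d\to\infty$, then $\E\langle\theta_0,\theta_N\rangle^2\to0$.
\end{proposition}

\begin{proof}
Let $\omega_m$ be the angle between $\theta_{m-1}$ and $\theta_m$, and put $D_m=\min\{1,d\sin^2\omega_m\}$. By orthogonal symmetry, the law of $(T(X_m),\omega_m)$ given the past depends only on $T(X_{m-1})$. Moreover $\theta_m=\theta_{m-1}\cos\omega_m+U_m\sin\omega_m$, where $U_m$ is a uniform unit vector orthogonal to $\theta_{m-1}$, conditionally independent of that pair. Condition on all the radii and angles. Step $m$ then multiplies the mean of $\langle\theta_0,\theta_{\cdot}\rangle^2-1/d$ by $1-\frac d{d-1}\sin^2\omega_m$. This factor has modulus at most $1-D_m/d$. Hence
\begin{align}\label{eq:angle}
\E\langle\theta_0,\theta_N\rangle^2\le\frac1d+\E\exp\Bigl(-\frac1d\sum_{m=1}^ND_m\Bigr).
\end{align}

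Fix $n$, and suppose that $X_0$ lies in a shell $j\in\mathcal{I}^n$. The acceptance probability is at least $2(c_j-J_j)/\pi_j\ge\gamma_n$. On acceptance, $d\sin^2\omega_1=\|W_1^\perp\|^2/Z(X_1)$, where $W_1^\perp$ is the part of $W_1$ orthogonal to $X_0$. Here $Z(X_1)$ is bounded by Lemma \ref{lem:window}(i), and $\|W_1^\perp\|^2\sim\chi^2_{d-1}/d$ tends to $1$ in probability. So there is $b>0$ such that $\E[D_1|X_0]\ge b$ on these shells for all large $d$.

For large $d$, Markov's inequality shows that with probability at least $1-8\cdot2^{-n}$, at least half of $X_0,\ldots,X_{N-1}$ lie in these shells. The martingale $\sum_{m\le N}(D_m-\E[D_m|X_{m-1}])$ has variance at most $N$. Thus $\sum_{m\le N}D_m\ge bN/4$ with probability at least $1-8\cdot2^{-n}-o(1)$. Let $d\to\infty$ and then $n\to\infty$ in (\ref{eq:angle}).
\end{proof}

\begin{theorem}\label{thm:upper}
Let $Q$ be any probability measure on $(0,\infty)$, and assume (\ref{eq:cond}). Then the sampler with increments $N_d(0,I_d/d)$ and acceptance rule (\ref{eq:rule}) has $\EP\le\sigma(d)$ and is weakly consistent with the rate $\alpha(d)$.
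\end{theorem}

\begin{proof}
By symmetry we may use the first $k$ coordinates. Let $f$ be continuous with $|f|\le1$. Put $g(z)=\E f(\sqrt zG)$ with $G\sim N_k(0,I_k)$, and
\begin{align*}
h(j)=g(e^{j/d}),\qquad\tilde f(x)=f(x_1,\ldots,x_k)-h(\lfloor T(x)\rfloor).
\end{align*}
We claim that $\E[\tilde f(X_0)\tilde f(X_N)]\to0$ for every sequence $N$ with $N/d\to\infty$. Let $\kappa=\langle\theta_0,\theta_N\rangle$, and let $O_1,O_2$ be the first two columns of an independent Haar orthogonal matrix. By orthogonal invariance, $(X_0,X_N)$ has the law of
\begin{align*}
\Bigl(\sqrt{dZ(X_0)}\,O_1,\ \sqrt{dZ(X_N)}\,\bigl(\kappa O_1+\sqrt{1-\kappa^2}\,O_2\bigr)\Bigr).
\end{align*}
The first $k$ coordinates of $\sqrt dO_1$ and $\sqrt dO_2$ converge in law to independent standard normal vectors $G$ and $G'$. By Proposition \ref{prop:angle}, $\kappa\to0$ in probability. The pair $(Z(X_0),Z(X_N))$ is tight in $(0,\infty)^2$. Along any subsequence on which it converges in law to a pair $(Y,Y')$, taken independent of $(G,G')$, the expectation tends to
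\begin{align*}
\E\bigl[(f(\sqrt YG)-g(Y))(f(\sqrt{Y'}G')-g(Y'))\bigr]=0.
\end{align*}
This proves the claim.

Let $M/\alpha\to\infty$. Then $M/d\to\infty$ by (\ref{eq:cond}). The claim holds uniformly over lags $N\ge\sqrt{Md}$, and the smaller lags account for a vanishing fraction of the pairs of times below $M$. So $M^{-1}\sum_{m<M}\tilde f(X_m)\to0$ in $L^2$, and in particular $\E\tilde f(X_0)\to0$. Proposition \ref{prop:radial} handles the remaining term $h$.
\end{proof}

Among reversible samplers no special rule is required.

\begin{corollary}
Let $Q$ be any probability measure on $(0,\infty)$. The RWM algorithm with increments $N_d(0,I_d/d)$ is weakly consistent with the rate $\alpha(d)$ if and only if $d+R_\epsilon=O(\alpha(d))$ for every $\epsilon$. It therefore attains every rate that is attained by some reversible random-walk sampler.
\end{corollary}

\begin{proof}
For $\sigma=0$ we have $\tau_\epsilon\asymp d+R_\epsilon$. So the condition is necessary for every reversible sampler, by Theorem \ref{thm:lower}. If it holds, Theorem \ref{thm:upper} gives a reversible sampler with the rate $\alpha(d)$. Detailed balance forces $p^d(x)a^d(x,x')\le\min\{p^d(x),p^d(x')\}$, so its Dirichlet form is at most that of RWM \cite{Pes,Tie}. For a centred bounded $f$ and a transition operator $\mathsf{P}$, the quantity $\langle f,(I+M(I-\mathsf{P}))^{-1}f\rangle_{L^2(P^d)}$ is then no larger for RWM.

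The variance of an average of length $M$ is the integral of $v_M(\lambda)=M^{-2}\sum_{m,n<M}\lambda^{|m-n|}$ against the spectral measure of $f$. Geometric sums for $\lambda\ge0$, and the bounds $0\le v_M\le1/M$ for $\lambda<0$, give
\begin{align*}
\frac{v_M(\lambda)}3\le\frac1{1+M(1-\lambda)}\le4v_M(\lambda)+\frac1M\qquad(-1\le\lambda\le1).
\end{align*}
Hence the variance for RWM tends to zero whenever it does for the other sampler.
\end{proof}

\subsection{Optimal rates for particular mixing distributions}
If $\tau_\epsilon(d)\asymp\alpha(d)$ for every small $\epsilon$, then $\alpha(d)$ is attained and cannot be improved. In that case we call it the optimal rate. Below, $\zeta=\log(\chi_d^2/d)$. If $\log Y$ has the density $\tilde q$, then
\begin{align}\label{eq:conv}
\rho_d(t)=d^{-1}\E[\tilde q(t/d-\zeta)].
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Since $\zeta\to0$ in probability, (\ref{eq:conv}) and Lemma \ref{lem:window}(i) give $\pi_j\ge c/d$ on each window, for some $c>0$. So $B_\epsilon=O(d)$. By (\ref{eq:RB}) and Lemma \ref{lem:window}(ii), $B_\epsilon\asymp d$ and $R_\epsilon\asymp d^2$ for small $\epsilon$. Thus $\tau_\epsilon\asymp\alpha_*$, and Theorems \ref{thm:lower} and \ref{thm:upper} apply.
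\end{proof}

We say that $Q$ has a \emph{zero of order} $\gamma>0$ if $\tilde q(s)=|s|^\gamma b(s)$ with $b$ bounded, continuous and positive on $\mathbb{R}$. If $Q$ consists of two atoms $y_1<y_2$, we put $z_*=y_1y_2\log(y_2/y_1)/(y_2-y_1)$ and $\lambda_*=\Lambda(z_*/y_1)/2$.

\begin{corollary}
The optimal rates are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Mixing distribution & $\sigma=0$ & $\sigma\ge1$\\
\hline
point mass & $d$ & $d$\\
continuous positive density & $d^2$ & $d$\\
zero of order $\gamma<1$ & $d^2$ & $d^{1+\gamma/2}$\\
zero of order $1$ & $d^2\log d$ & $d^{3/2}$\\
zero of order $\gamma>1$ & $d^{(3+\gamma)/2}$ & $d^{1+\gamma/2}$\\
two atoms & $\sqrt d\,e^{\lambda_*d}$ & $\sqrt d\,e^{\lambda_*d}$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
By (\ref{eq:RB}), the two columns are the orders of $d+R_\epsilon$ and $d+B_\epsilon$ for small $\epsilon$. The first two rows have been computed above.
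\begin{enumerate}
\item[(a)] Let $Q$ have a zero of order $\gamma$. We have $\E|\zeta|^\gamma=O(d^{-\gamma/2})$, and each of the events $\{d^{-1/2}\le\pm\zeta\le1\}$ has probability bounded away from zero. So (\ref{eq:conv}) gives $\pi_j\asymp d^{-1}(|j|/d+d^{-1/2})^\gamma$ on each window. For small $\epsilon$ the window contains all $j$ with $|j|\le cd$, for some $c>0$. Summing and maximising $1/\pi_j$ gives the next three rows.

\item[(b)] Let $Q$ have two atoms. Put $t_i=d\log y_i$ and $t_*=d\log z_*\in(t_1,t_2)$. For small $\epsilon$ the ends of the window are within $O(\sqrt d)$ of $t_1$ and $t_2$, and its part outside $[t_1,t_2]$ contributes $O(d)$ to $R_\epsilon$. The function $t\mapsto d\Lambda(e^{t/d}/y_i)/2$ is convex, vanishes at $t_i$ and equals $\lambda_*d$ at $t_*$. Between $t_i$ and $t_*$ it is therefore at most $\lambda_*d-c|t-t_*|$, for some $c>0$. By (\ref{eq:rho}) and Lemma \ref{lem:rho}, $R_\epsilon\asymp B_\epsilon\asymp1/\rho_d(t_*)\asymp\sqrt d\,e^{\lambda_*d}$.\qedhere
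\end{enumerate}
\end{proof}

\appendix

\section{A speed limit for stationary chains}
An accepted outward jump can be arbitrarily long, so we need an estimate that involves only the negative part of an increment.

\begin{lemma}\label{lem:speed}
Let $(V_m)$ be a stationary Markov chain with entropy production $\EP$, let $f$ be bounded and measurable, and put $\Delta_m=f(V_m)-f(V_{m-1})$. Then, for $n\ge1$,
\begin{align}
\E|f(V_n)-f(V_0)|&\le2n\,\E[\Delta_1^-],\label{eq:speed1}\\
\E|f(V_n)-f(V_0)|&\le\bigl(3\sqrt n+4n\sqrt{\EP}\bigr)\,\E[(\Delta_1^-)^2]^{1/2}\quad\text{if }\EP<\infty.\label{eq:speed2}
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from $\E\Delta_1=0$. For the second, put $s^2=\E[(\Delta_1^-)^2]$. Let $\nu=\mathcal{L}(V_0,V_1)+\mathcal{L}(V_1,V_0)$, let $g$ be the density of $(V_0,V_1)$ with respect to $\nu$, and let $g^*(x,y)=g(y,x)$. Put $w_m=\min\{1,g^*/g\}(V_{m-1},V_m)$. Weighted by $w_1$, the law of $(V_0,V_1)$ has the symmetric density $\min\{g,g^*\}$. We split $\Delta_m=(1-w_m)\Delta_m+w_m\Delta_m$.
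\begin{enumerate}
\item[(a)] Symmetry gives $\E[w_1\Delta_1]=0$, and hence $\E[(1-w_1)\Delta_1]=0$. Also
\begin{align*}
\E(1-w_1)^2\le4\E(1-\sqrt{w_1})^2\le4\int(\sqrt g-\sqrt{g^*})^2\dif\nu\le4\,\EP.
\end{align*}
Therefore $\E[(1-w_1)|\Delta_1|]=2\E[(1-w_1)\Delta_1^-]\le4s\sqrt{\EP}$.

\item[(b)] Put $\eta_m=w_m\Delta_m$ and $b(V_0)=\E[\eta_1|V_0]$. Symmetry gives $\E[\eta_1|V_1]=-b(V_1)$ and $\E\eta_1^2\le\E[w_1\Delta_1^2]\le2s^2$. As in \cite{LZ}, write
\begin{align*}
2\sum_{m=1}^n\eta_m=\sum_{m=1}^n\bigl(\eta_m-b(V_{m-1})\bigr)+\sum_{m=1}^n\bigl(\eta_m+b(V_m)\bigr)+b(V_0)-b(V_n).
\end{align*}
On the right, the first sum is a martingale and the second is a martingale in reversed time. Each has $L^2$ norm at most $s\sqrt{2n}$, and $b(V_0)$ has $L^2$ norm at most $s\sqrt2$. Hence $\E|\sum_{m\le n}\eta_m|\le3s\sqrt n$.\qedhere
\end{enumerate}
\end{proof}

\section{The radial part of a proposal}
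\subsection{Arbitrary increments}
The inequality $T(X_1)\ge T(X_0)-\xi$ below is the geometric estimate used in \cite{K14}. The bound (\ref{eq:descent}) localises it, and it remains valid where $\rho_d$ is exponentially small.

\begin{lemma}\label{lem:descent}
For every random-walk sampler there is a random variable $\xi\ge0$ such that $T(X_1)\ge T(X_0)-\xi$ and the following holds. For each $A>0$ there are $C$ and $d_0$, depending only on $A$ and $Q$, such that
\begin{align}\label{eq:descent}
\E\bigl[(1+\xi)1_{\{t\le T(X_0)\le t+\xi\}}\bigr]\le C\rho_d(t)\qquad(|t|\le Ad,\ d\ge d_0).
\end{align}
\end{lemma}

\begin{proof}
Let $U=W_1/\|W_1\|$, or a fixed unit vector if $W_1=0$. The variable $\beta=\langle X_0,U\rangle^2/\|X_0\|^2$ has the law $\mathrm{Beta}(1/2,(d-1)/2)$ and is independent of $T(X_0)$. Every point of the line $X_0+\mathbb{R}U$ has squared norm at least $(1-\beta)\|X_0\|^2$. So we may take $\xi=-d\log(1-\beta)$. For fixed $\lambda<1/2$, with $\mathrm{B}$ the beta function,
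\begin{align}\label{eq:mgf}
\E e^{\lambda\xi}=\frac{\mathrm{B}(1/2,(d-1)/2-\lambda d)}{\mathrm{B}(1/2,(d-1)/2)}\to(1-2\lambda)^{-1/2}.
\end{align}

By Lemma \ref{lem:rho} we can choose $L$ such that $e^{-Ld/4}\le\rho_d(t)$ for $|t|\le Ad$. The event $\{\xi>Ld\}$ then contributes at most $\rho_d(t)\E[(1+\xi)e^{\xi/4}]$ to (\ref{eq:descent}).

Next let $\mu$ be the constant of Lemma \ref{lem:rho} for $A+L$. Then $\rho_d(t+u)\le\rho_d(t)e^{(1/2-\mu/8)u}$ for $0\le u\le Ld$. By independence, the event $\{\xi\le Ld\}$ contributes at most $\rho_d(t)\E[(1+\xi)\xi e^{(1/2-\mu/8)\xi}]$. Both expectations are bounded for large $d$ by (\ref{eq:mgf}).
\end{proof}

\subsection{Normal increments}

\begin{lemma}\label{lem:proposal}
Let $W\sim N_d(0,I_d/d)$, and let $k_d(t,\cdot)$ be the density of $T(x+W)$ when $T(x)=t$. For each $A>0$,
\begin{align*}
\inf\{k_d(t,t'):\ d\ge3,\ |t|\le Ad,\ |t'-t|\le2\}>0.
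\end{align*}
\end{lemma}

\begin{proof}
For fixed $d$, the function $k_d$ is continuous and positive, being a transform of a non-central chi-squared density. So it is enough to treat large $d$. Let $z=e^{t/d}$ and $z'=e^{t'/d}$. We have
\begin{align*}
\|x+W\|^2=(\sqrt{dz}+G/\sqrt d)^2+V,
\end{align*}
where $G\sim N(0,1)$ and $V\sim\chi^2_{d-1}/d$ are independent, and $\PP(V\le2)\ge1/2$. For $V\le2$ and large $d$, one solution of $T(x+W)=t'$ is
\begin{align*}
G=\sqrt d\bigl(\sqrt{dz'-V}-\sqrt{dz}\bigr).
\end{align*}
Since $d|z'-z|$ is bounded, this value is bounded by a constant $C$ depending only on $A$. Its derivative in $t'$ is at least $\sqrt{z'}/2$. A change of variables gives $k_d(t,t')\ge\phi(C)\sqrt{z'}/4$, where $\phi$ is the standard normal density.
\end{proof}

\end{document}
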